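\documentclass[12pt]{iopart}

\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ii}{{\bf i}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vh}{{\bf h}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title[A Short Proof of the Parallel Swap Test]{A Short Proof of the Parallel Swap Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parallel swap test is the theorem behind Shao's quantum model of the multilayer perceptron. Given $N$ pairs of states that can be prepared in time $T_{\rm in}$, it writes arbitrary functions of $\epsilon$-estimates of their inner products into one superposition, without garbage, in time $O(T_{\rm in}/\epsilon)$. We give a short self-contained proof. It consists of a three-term recurrence, one use of Parseval's identity, and a random rounding. No operator is diagonalized, no outcome distribution is computed, and no tail bound is used. The proof covers complex inner products and arbitrary functions, and it needs no rounding promise. The algorithm is randomized and has bounded error. We show that neither feature can be avoided when the preparation circuits are used as black boxes.
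\end{abstract}

\section{Introduction}

A layer of a neural network computes many inner products and passes each one through a nonlinear function. To do this in superposition, a quantum computer has to turn the inner products into digits and then erase its workspace. Shao's quantum multilayer perceptron \cite{shao} is built on a theorem that performs this task, the \emph{parallel swap test} \cite[Theorem 1]{shao}. It says that for states $\ket{u_j},\ket{v_j}$ prepared in time $O(T_{\rm in})$ and any functions $f_j$, the state
\begin{equation}\label{target}
\frac{1}{\sqrt N}\sum_{j=0}^{N-1}\ket{j}\ket{f_j(s_j)},\qquad |s_j-\langle u_j|v_j\rangle|\le\epsilon ,
\end{equation}
can be prepared in time $O(T_{\rm in}/\epsilon)$.

In \cite{shao,shao1}, Shao derives this from amplitude estimation \cite{bhmt}. A Grover rotation is diagonalized, phase estimation is quoted to read its angle approximately, the function is evaluated, and the phase estimation is reversed. Mitarai, Kitagawa and Fujii \cite{mitarai} take the same route to analog-digital conversion. These arguments treat the estimate as a single value. When the angle is midway between two grid points, however, both receive substantial weight, and the reversal does not clear the workspace. Rall \cite{rall} discusses this difficulty in general and avoids it by a promise on the input.

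In \cite{tashma}, Ta-Shma makes the estimate unique by rounding it to a randomly shifted grid; see also \cite{ambainis,sakszhou}. Combined with amplitude estimation, this gives the shortest complete proof that we know how to assemble from earlier work. Written out, that proof finds the invariant plane and the eigenvectors of the rotation, computes the outcome distribution of phase estimation, bounds its tails, converts the two opposite phases into an inner product, and treats separately the inputs that fall near a rounding boundary.

In this paper, we remove these five steps. A product $W$ of two reflections satisfies $(W+W^{-1})\ket\phi=2a\ket\phi$, where $a$ is the number to be estimated. Parseval's identity turns this equation directly into a bound on the mean error of an estimate of $a$. The mean error is all that the erasure requires, because the chance that a randomly shifted grid separates two numbers is linear in their distance. From outside we use only textbook gate counts.

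The parts of the circuit are known, and our contribution is the analysis. The weights that we put on the clock register are, up to phases, the sine window of \cite{luis,vandam}, prepared as in \cite{rendon}. The closest result to our Proposition \ref{prop-estimate} is due to Koizumi et al.\ \cite[Lemma 1]{koizumi}. They obtain the mean squared error of amplitude estimation with this window, with a sharper constant, by diagonalizing the rotation, computing the outcome distribution and evaluating a quadratic form. Our recurrence is the Chebyshev recurrence familiar from quantum walks and qubitization \cite{cks,lowchuang}, and Low and Su \cite{lowsu} estimate eigenvalues by Fourier transforming Chebyshev history states. The shifted grid is the idea of \cite{tashma,ambainis,sakszhou}, and the erasure is the usual one \cite{bbbv}.

Section \ref{sec-one} treats a single inner product, and section \ref{sec-parallel} deduces the theorem. These two sections contain the whole proof. Section \ref{sec-limits} shows that (\ref{target}) has to be understood with bounded error and with randomly chosen $s_j$.

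{\bf Notation.} Kets are unit vectors, bold letters $\vg,\vh$ are vectors of any length, $\|\cdot\|$ is the Euclidean norm, and $\ii=\sqrt{-1}$. Time is the number of one- and two-qubit gates.

\section{Swap test by a three-term recurrence}\label{sec-one}

Let $A$ be a unitary circuit with $O(T_{\rm in})$ gates and qubits. We want to estimate $a={\rm Re}\bra0A\ket0$. Add one qubit and set
\[
\ket\phi=\ket+\ket0,\qquad S=\ket0\bra1\otimes A+\ket1\bra0\otimes A^\dagger,\qquad R=2\ket\phi\bra\phi-I .
\]
Then $S$ and $R$ are unitary, $S^2=R^2=I$ and $\bra\phi S\ket\phi=a$. Hence $W=SR$ satisfies
\[
(W+W^{-1})\ket\phi=(I+R)S\ket\phi=2a\ket\phi .
\]
Multiplying by $W^t$, we see that the states $\ket{\phi_t}=W^t\ket\phi$ obey
\begin{equation}\label{recurrence}
\ket{\phi_{t+1}}+\ket{\phi_{t-1}}=2a\ket{\phi_t}.
\end{equation}

Let $M\ge2$ be a power of two and $\omega=e^{2\pi\ii/M}$. On a clock register with basis $\ket0,\ldots,\ket{M-1}$, let $F\ket t=M^{-1/2}\sum_y\omega^{ty}\ket y$ be the Fourier transform.

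\begin{description}
\item[Algorithm 1: Estimating one real part]
\item[Step 1] Prepare $\frac1{\sqrt2}(\ket0-\ket1)\ket\phi$ and apply $F$ to the clock. This gives $\sum_tw_t\ket t\ket\phi$, where $w_t=(1-\omega^t)/\sqrt{2M}$.
\item[Step 2] Apply $W^t$ when the clock reads $t$. This gives $\sum_t\ket t\otimes\vg_t$, where $\vg_t=w_t\ket{\phi_t}$.
\item[Step 3] Apply $F$ to the clock. This gives $\sum_y\ket y\otimes\hat\vg_y$, where $\hat\vg_y=M^{-1/2}\sum_t\omega^{ty}\vg_t$.
\end{description}

Step 2 applies $W^{2^l}$ controlled on bit $l$ of the clock, so it uses $M-1$ controlled copies of $W$. Each costs $O(T_{\rm in})$, and $F$ costs $O(\log^2M)$ \cite[Chapters 4 and 5]{nc}.

The weights vanish at both ends, $w_0=w_M=0$, and consecutive weights are at distance $d=|1-\omega|/\sqrt{2M}$. So the $\vg_t$ nearly satisfy (\ref{recurrence}) all the way around the cycle $\mathbb{Z}_M$. To be precise, put $\vh_t=\vg_{t+1}+\vg_{t-1}-2a\vg_t$, reading the indices of $\vg_0,\ldots,\vg_{M-1}$ modulo $M$. Then $\vh_0=w_1\ket{\phi_1}+w_{M-1}\ket{\phi_{M-1}}$, while (\ref{recurrence}) gives
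\[
\vh_t=(w_{t+1}-w_t)\ket{\phi_{t+1}}+(w_{t-1}-w_t)\ket{\phi_{t-1}}\qquad(0<t<M).
\]
Thus $\|\vh_t\|\le2d$ for every $t$. A cyclic shift of $t$ multiplies the Fourier transform by $\omega^{\pm y}$, so $\hat\vh_y=2(\cos(2\pi y/M)-a)\hat\vg_y$. By Parseval's identity,
\[
\sum_y\Big(\cos\frac{2\pi y}M-a\Big)^2\|\hat\vg_y\|^2=\frac14\sum_t\|\vh_t\|^2\le Md^2\le\frac{2\pi^2}{M^2}.
\]
Since $\|\hat\vg_y\|^2$ is the probability that the clock reads $y$, the Cauchy--Schwarz inequality completes the proof of the following statement.

\begin{proposition}\label{prop-estimate}
Algorithm 1 is a unitary circuit with $O(MT_{\rm in})$ gates. A measurement of its clock would give an outcome $y$ with
\[
\Ex_y\,|M\cos(2\pi y/M)-Ma|\le\sqrt2\,\pi<5 .
\]
\end{proposition}

\section{Parallel swap test by random rounding}\label{sec-parallel}

We work in the model of \cite{shao}. The states are $\ket{u_j}=U_j\ket0$ and $\ket{v_j}=V_j\ket0$, and they can be prepared with $j$ as a control. That is, $\sum_j\ket j\bra j\otimes U_j$ and $\sum_j\ket j\bra j\otimes V_j$ are circuits with $O(T_{\rm in})$ gates and qubits. The $f_j$ are arbitrary maps from complex numbers, written in binary, to bit strings of a fixed length. They are available through the gate $\ket{j,s,z}\mapsto\ket{j,s,z\oplus f_j(s)}$. As in \cite{shao}, the cost of this gate is not counted; we use it once.

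\begin{theorem}[Parallel Swap Test]\label{main}
Let $0<\epsilon,\delta<1$. There is an algorithm that draws a random integer $r$ and then runs a unitary circuit $C_r$ in time $O(T_{\rm in}/(\epsilon\delta))$, with the following property. For every $r$ there are numbers $s_j=s_j(r)$ with $|s_j-\langle u_j|v_j\rangle|\le\epsilon$ for all $j$, such that for every state $\sum_j\alpha_j\ket j$,
\begin{equation}\label{claim}
\Ex_r\Big\|C_r\sum_j\alpha_j\ket j\ket0\ket0-\sum_j\alpha_j\ket j\ket{f_j(s_j)}\ket0\Big\|^2\le\delta .
\end{equation}
In particular, taking $\alpha_j=1/\sqrt N$, the state {\rm(\ref{target})} can be prepared in time $O(T_{\rm in}/\epsilon)$, to any fixed accuracy and with any fixed success probability below one.
\end{theorem}

\begin{proof}
Let $K\ge2/\epsilon$ and $L\ge28/\delta$ be the least such powers of two, and let $M=KL$. Draw $r$ uniformly from $\{0,\ldots,L-1\}$, and for real $x$ put
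\[
[x]_r=\frac1K\Big\lfloor\frac{x+r}L\Big\rfloor .
\]
This is within $1/K$ of $x/M$. Write $\langle u_j|v_j\rangle=a_j+\ii b_j$ and define
\[
s_j=[Ma_j]_r+\ii[Mb_j]_r .
\]
Then $|s_j-\langle u_j|v_j\rangle|\le\sqrt2/K\le\epsilon$. Moreover $[x]_r$ depends on $x$ only through $\lfloor x\rfloor$, and two consecutive integers are rounded differently for exactly one $r$. So for every integer $k$,
\begin{equation}\label{separate}
{\rm Pr}_r\big([k]_r\ne[x]_r\big)\le\frac{|k-x|+1}L .
\end{equation}

Let $B_j$ run Algorithm 1 for $A=U_j^\dagger V_j$ and for $A=-\ii U_j^\dagger V_j$, on separate parts of the third register. Its two clocks $y,y'$ estimate $a_j$ and $b_j$. Let $k(y)$ be an integer within $1$ of $M\cos(2\pi y/M)$, found by computing the cosine to within $1/(2M)$, and set $\tilde s=[k(y)]_r+\ii[k(y')]_r$. The circuit $C_r$ has three steps: apply $B=\sum_j\ket j\bra j\otimes B_j$, add $f_j(\tilde s)$ bitwise to the second register, and apply $B^\dagger$. The middle step computes and erases $\tilde s$ by reversible arithmetic, with ${\rm poly}(\log M)$ gates. So the total time is $O(MT_{\rm in})=O(T_{\rm in}/(\epsilon\delta))$.

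Fix $j$, and let $p_j(y,y')$ be the distribution of the clocks in $B_j\ket0$. Applying the unitary $B$ to both vectors on the left below, we get
\begin{eqnarray*}
\big\|C_r\ket{j,0,0}-\ket{j,f_j(s_j),0}\big\|^2&=&\sum_{y,y'}p_j(y,y')\,\big\|\ket{f_j(\tilde s)}-\ket{f_j(s_j)}\big\|^2\\
&\le&2\,{\rm Pr}_{y,y'}(\tilde s\ne s_j).
\end{eqnarray*}
Now average over $r$, on which $p_j$ does not depend. Proposition \ref{prop-estimate} gives $\Ex_y|k(y)-Ma_j|\le6$. By (\ref{separate}), the real parts of $\tilde s$ and $s_j$ therefore differ with probability at most $7/L$, and the same holds for the imaginary parts. The mean squared error for each $j$ is thus at most $28/L\le\delta$. The errors for different $j$ are orthogonal because $C_r$ preserves $\ket j$, and (\ref{claim}) follows.

The last assertion follows from Markov's inequality with $\delta$ constant, since the uniform superposition costs $O(\log N)=O(T_{\rm in})$ gates.
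\end{proof}

The case $N=1$ gives Propositions 1 and 2 of \cite{shao}. We also recover Corollary 1 of that paper.

\begin{corollary}
If $\ket\psi=\sum_j\alpha_j\ket j$ can be prepared in time $O(T_{\rm in})$ and $f$ is any function, then a state $\sum_j\alpha_j\ket j\ket{f(s_j)}$ with all $|s_j-\alpha_j|\le\epsilon$ can be prepared in time $O(T_{\rm in}/(\epsilon\delta))$, with mean squared error at most $\delta$.
\end{corollary}

\begin{proof}
Take $\ket{u_j}=\ket j$ and $\ket{v_j}=\ket\psi$, and apply $C_r$ to $\ket\psi\ket0\ket0$.
\end{proof}

\begin{remark}
{\rm Rall \cite{rall} points out that when there are many values to estimate, every shift may leave some of them near a rounding boundary. This obstructs a bound in operator norm for a fixed $r$. It does not affect (\ref{claim}), where the input state is fixed before $r$ is drawn. No union bound over $j$ is taken, so $M$ does not depend on $N$.}
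\end{remark}

\section{Limits of parallel swap test}\label{sec-limits}

The statement in \cite{shao} leaves the error in the output state implicit, although its derivation is approximate. It also does not say how the $s_j$ are chosen. We now check that Theorem \ref{main} loses nothing by allowing a small error and random $s_j$. This section is not needed for the proof above.

Take $U_j=I$, and let $V_j$ rotate one qubit by an angle $\theta_j$, so that $\langle u_j|v_j\rangle=\cos\theta_j$. Let $f_j(s)$ be $1$ if ${\rm Re}\,s<0$ and $0$ otherwise, and let $\epsilon<1$. Call a state \emph{valid} if it has the form (\ref{target}). Every valid state is one of the states
\[
\ket{\Phi_b}=\frac1{\sqrt N}\sum_j\ket j\ket{b_j},\qquad b\in\{0,1\}^N,
\]
and for $\theta$ near $\pi b$ the only valid state is $\ket{\Phi_b}$. Consider an algorithm of bounded running time that accesses $\theta$ only through at most $Q$ calls to the controlled preparation circuits and their inverses. It may make measurements and random choices. The next result combines the polynomial method for parity \cite{beals} with the continuity argument of \cite{rall}.

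\begin{proposition}\label{prop-limits}
{\rm(a)} If for every $\theta$ the output is exactly a valid state with probability at least $2/3$, then $Q\ge N/2$.

{\rm(b)} Let $N=1$. Whatever $Q$ is, there is a $\theta$ for which the output $\rho(\theta)$, averaged over all outcomes and random choices, satisfies $\bra{\Phi}\rho(\theta)\ket{\Phi}\le1/2$ for every valid $\ket\Phi$. So the $s_j$ cannot be determined by the input alone.
\end{proposition}

\begin{proof}
(a) Measure all qubits outside the output at the end, and let $m$ be the record of all outcomes and random choices. The unnormalized output for this record is a vector $\vg_m(\theta)$ whose entries are polynomials of degree at most $Q$ in the $\cos\theta_j$ and $\sin\theta_j$. Discard the records with $\vg_m\equiv0$. By analyticity, $\vg_m(\theta)$ is a multiple of a given $\ket{\Phi_b}$ either for all $\theta$ or only on a null set. If the first case occurs for some $b$, put $\sigma_m=(-1)^{|b|}$, where $|b|=\sum_jb_j$. Otherwise put $\sigma_m=0$. Let
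\[
P(\theta)=\sum_m\sigma_m\|\vg_m(\theta)\|^2 .
\]
For almost every $\theta$ near $\pi b$, all successful records have $\sigma_m=(-1)^{|b|}$, so $(-1)^{|b|}P(\theta)\ge2/3-1/3$. By continuity this also holds at $\theta=\pi b$. Hence $\sum_b(-1)^{|b|}P(\pi b)>0$. But if $2Q<N$, every monomial of $P$ omits some $\theta_j$, and this sum is zero.

(b) Otherwise the two disjoint open sets $\{\theta:\bra{\Phi_b}\rho(\theta)\ket{\Phi_b}>1/2\}$, $b=0,1$, would cover $[0,\pi]$, with $0$ in the first and $\pi$ in the second. This is impossible because the interval is connected.
\end{proof}

\section{Conclusions}

The parallel swap test follows from two elementary facts. The recurrence (\ref{recurrence}) survives multiplication by slowly varying weights, which gives an estimate with mean error $O(1/M)$. By (\ref{separate}), a mean error of this size is enough for a randomly shifted grid to make the estimate almost unique, so that the workspace can be erased. The resulting time is $O(T_{\rm in}/(\epsilon\delta))$, with no logarithmic factor. We have treated only the theorem itself. When it is used repeatedly, as in the learning algorithms of \cite{shao}, the parameter $\delta$ must be chosen to suit the number of calls, and we have not re-examined the running times of those algorithms.

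\end{document}
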